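\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{stmaryrd}

\newtheorem{fact}{Fact}
\renewcommand{\phi}{\varphi}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\Lr}[1]{\llbracket #1\rrbracket}
\newcommand{\sub}{\subseteq}
\newcommand{\sm}{\setminus}
\newcommand{\ve}{\varnothing}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\QQ}{\mathfrak{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\rs}{{\upharpoonright}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Co}{\mathsf{Co}}

\begin{document}
\title{The Limits of Axiomatizing Dependence and Preference with Boundedly Many Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dependence and Preference with Boundedly Many Actions}
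\institute{}
\maketitle

\begin{abstract}
Chen, Shi and Wang gave a calculus for the logic of preference and functional dependence (LPFD) and asked what changes when variables are binary. This paper determines how far a calculus like theirs extends to models in which each player has at most $k\geq 2$ actions. We consider Hilbert calculi whose rules are modus ponens and necessitation. The breadth of an axiom is the VC dimension of the family of coalitions it mentions, and the calculus of LPFD has bounded breadth. For every $k\geq3$, some validities about $n$ players, with no preference operators and no dependence atoms, can be derived only by using an axiom with $2^{\Omega(n)}$ coalitions and breadth $\Omega(n)$. For $k=2$, with arbitrary preorders as preferences, unbounded breadth is again necessary. The remaining case is an exception: for $k=2$ without preferences, five additional schemes give a sound and strongly complete calculus of bounded breadth.
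\end{abstract}

\section{Introduction}

The logic of functional dependence (LFD) of Baltag and van Benthem \cite{BvB} expresses what is settled once some variables keep their current values. Chen, Shi and Wang \cite{CSW} read variables as players and values as actions, add preferences, and present a Hilbert calculus for the resulting logic LPFD. Neither logic bounds the number of actions of a player, although in many games this number is two or three. Towards the end of \cite{CSW}, LPFD is compared with the logic of ceteris paribus preference (LCP) \cite{vBGR}, which keeps formulas fixed instead of variables. A formula is a two-valued quantity. So the authors ask how binary variables differ from formulas, and whether LFD loses anything when all variables are binary.

We answer these questions as far as axiomatization is concerned, and we do so for every bound $k\geq 2$ on the number of actions. Let $\mathsf{LFD}_k$ and $\mathsf{LPFD}_k$ be the corresponding sets of validities. One might hope to obtain them by adding a few schemes to the known calculi. We show that this is possible in exactly one case.

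A lower bound must allow for the fact that the schemes of \cite{CSW} have variables for sets of players, side conditions, and conjunctions and disjunctions indexed by players. We allow all of this. A calculus may have an arbitrary set of sound axioms, with modus ponens and necessitation as its rules. We only measure the \emph{breadth} of an axiom, which is the VC dimension of the family of coalitions occurring in it. Finitely many schemes of the kind used in \cite{CSW} yield axioms of bounded breadth, whatever their side conditions are. Our results are as follows.
\begin{enumerate}[(1)]
\item For $k\geq 3$, neither $\mathsf{LFD}_k$ nor $\mathsf{LPFD}_k$ has an axiomatization of bounded breadth. Some validities about $n$ players require an axiom with $2^{\Omega(n)}$ coalitions and breadth $\Omega(n)$. This is optimal up to the implied constants (Theorem~\ref{thm:three}).
\item $\mathsf{LPFD}_2$ has no axiomatization of bounded breadth either. The strict preference of one player is enough to cause this. Here, as in LPFD, preferences need not be total (Theorem~\ref{thm:two}).
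\item $\mathsf{LFD}_2$ is axiomatized by adding five schemes to LFD, each about one coalition and at most four players (Theorem~\ref{thm:complete}).
\end{enumerate}

The source of the lower bounds is that the modalities compare actions without naming them. A parity contradiction can therefore be spread over many coalitions so that it disappears when any one of them is ignored. For two actions and no preferences, the information that formulas cannot see turns out to form a binary matroid. Tutte's excluded minor theorem then reduces everything to conditions on four players.

\subsubsection{The structure of the paper.}
Section~\ref{sec:prelim} defines the logics and the notion of breadth. Sections~\ref{sec:three} and~\ref{sec:two} prove the two lower bounds. Section~\ref{sec:calculus} gives the calculus for $\mathsf{LFD}_2$. These three sections can be read independently. Section~\ref{sec:related} discusses earlier work and what remains open.

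\subsubsection{Notations.}
We write $Xy$ for $X\cup\set{y}$, $Xxy$ for $X\cup\set{x,y}$, and $X-y$ for $X\sm\set{y}$. For a set $F$ of functions, $F\rs X=\set{a\rs X:a\in F}$. The subsets of a finite set $N$ form a vector space $\mathcal{P}(N)$ over $\FF$, with symmetric difference written as $+$. If $a$ takes values in $\FF$ on $S$, then $a[S]=\sum_{y\in S}a(y)$.

\section{LPFD with Boundedly Many Actions}\label{sec:prelim}

In this section, we recall LPFD and set up a method for proving underivability.

\subsection{Syntax and Semantics}

Fix a countably infinite set $\V$ of players and infinitely many predicates of each arity. The language $\LL^\preceq$ is given by
\[
\phi::=P\vec{x}\mid D_Xy\mid\neg\phi\mid\phi\wedge\phi\mid\Lr{X,Y,Z}\phi,
\]
where $X,Y,Z\sub\V$ are finite. Put $\DD_X\phi:=\Lr{X,\ve,\ve}\phi$ and $\EE_X\phi:=\neg\DD_X\neg\phi$. The language $\LL$ of LFD is the fragment whose only modalities are the $\DD_X$.

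\begin{definition}[PD-models \cite{CSW}]
A PD-model $\MM$ consists of a set $O$ of actions, an interpretation of the predicates as relations on $O$, a non-empty set $A\sub O^\V$ of profiles, and a preorder $\preceq_x$ on $A$ for each $x\in\V$, with strict part $\prec_x$. Write $a=_Xb$ if $a\rs X=b\rs X$. At a profile $a$:
\begin{itemize}
\item $P\vec{x}$ is true iff $a(\vec{x})$ is in the interpretation of $P$;
\item $D_Xy$ is true iff $b(y)=a(y)$ for all $b\in A$ with $b=_Xa$;
\item $\Lr{X,Y,Z}\phi$ is true iff $\phi$ is true at all $b\in A$ such that $a=_Xb$, $a\preceq_yb$ for all $y\in Y$, and $a\prec_zb$ for all $z\in Z$.
\end{itemize}
\end{definition}

\begin{definition}[Bounded models]
A PD-model is $k$-bounded if $|\set{a(x):a\in A}|\leq k$ for every $x\in\V$. $\mathsf{LPFD}_k$ is the set of formulas valid in all $k$-bounded models, and $\mathsf{LFD}_k=\mathsf{LPFD}_k\cap\LL$.
\end{definition}

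The bound applies to each player separately. In all models that we construct, different players have disjoint sets of actions: the action $c$ of $x$ is officially the pair $(x,c)$. So the tuple $a(\vec{x})$ determines the string $\vec{x}$.

We shall use the following piece of linear algebra twice.

\begin{fact}\label{fact:lin}
Let $N$ be finite, $U$ a subspace of $\mathcal{P}(N)$, $\ell:U\to\FF$ linear, and $F=\set{a\in\FF^N:a[S]=\ell(S)\text{ for all }S\in U}$. Then $F\neq\ve$, and for all $X\sub N$,
\[
F\rs X=\set{b\in\FF^X:b[S]=\ell(S)\text{ for all }S\in U\text{ with }S\sub X}.
\]
\end{fact}
\begin{proof}
Linear functionals on $U$ and on $\mathcal{P}(X)$ that agree on $U\cap\mathcal{P}(X)$ have a common extension to $\mathcal{P}(N)$. \qed
\end{proof}

\subsection{Axioms and Their Breadth}

An \emph{axiom} is a formula that may also contain letters $p,q,\ldots$ standing for formulas. Its players and sets of players are concrete. Its \emph{instances} arise by substituting formulas for the letters, from $\LL$ or $\LL^\preceq$ according to the logic in question. An axiom is \emph{$k$-sound} if its instances are valid in all $k$-bounded models. A \emph{calculus} is any set of axioms, and a \emph{derivation} proceeds from instances of them by modus ponens and necessitation. A scheme in the usual sense, with or without side conditions on players, is thus a set of axioms.

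\begin{definition}[Breadth]
The set $\Co(\alpha)$ of coalitions of an axiom $\alpha$ contains $X$ for each operator $\Lr{X,Y,Z}$ in $\alpha$, and both $X$ and $Xy$ for each atom $D_Xy$ in $\alpha$. The traces of $\alpha$ on $K\sub\V$ are the sets $X\cap K$ with $X\in\Co(\alpha)$. The breadth of $\alpha$ is the largest size of a set $K$ all of whose subsets are traces of $\alpha$ on $K$, or $0$ if $\Co(\alpha)=\ve$. A calculus has bounded breadth if one number bounds the breadth of all its axioms.
\end{definition}

Coalitions in the formulas substituted for letters are not counted. Neither the number of letters nor the modal depth is restricted.

\begin{example}\label{ex:breadth}
Suppose that each coalition of $\alpha$ differs in at most $c$ players from one of $c$ fixed sets. Then $\alpha$ has at most $c(d+1)^c$ traces on a set of size $d$, so its breadth is bounded in terms of $c$. This applies to every scheme built from Boolean terms in finitely many variables for sets and players, even with conjunctions and disjunctions indexed by players. In each axiom of the calculus $\mathsf{C}_{\mathrm{LPFD}}$ of \cite{CSW}, every coalition is one of at most three fixed sets with at most one player added. Since $2^d\leq3(d+1)$ implies $d\leq 3$, its breadth is at most $3$.
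\end{example}

\subsection{Quasi-models and Covers}

A \emph{quasi-model} $\QQ$ is a Kripke model for $\LL^\preceq$ with no constraints. It has a set $W$ of points, a binary relation for each operator $\Lr{X,Y,Z}$, and a subset of $W$ for each atom $P\vec{x}$ or $D_Xy$.

\begin{definition}[Covers]
An axiom $\alpha$ is covered in $\QQ$ if there are a $k$-bounded PD-model with a finite set $A$ of profiles and a surjection $h:A\to W$ such that for all $a\in A$:
\begin{enumerate}[(1)]
\item each atom occurring in $\alpha$ is true at $a$ iff it is true at $h(a)$;
\item for each operator occurring in $\alpha$, $h$ maps the successors of $a$ onto the successors of $h(a)$.
\end{enumerate}
\end{definition}

The number $k$ will be clear from the context. The model may depend on $\alpha$.

\begin{lemma}\label{lem:cover}
If $\theta$ is true at some point of $\QQ$, then every derivation of $\neg\theta$ from $k$-sound axioms uses an axiom that is not covered in $\QQ$.
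\end{lemma}
\begin{proof}
Both rules preserve truth at all points of $\QQ$. So it suffices to show that each instance $\alpha(\phi_1,\ldots,\phi_r)$ of a covered $k$-sound axiom is true at all points.

Take a model and a map $h$ that cover $\alpha$. As $A$ is finite, there is a string $\vec{x}$ such that $a\mapsto a(\vec{x})$ is injective on $A$. Choose distinct predicates $P_1,\ldots,P_r$ of the matching arity that do not occur in $\alpha$. Reinterpret $P_i$ as $\set{a(\vec{x}):\QQ,h(a)\models\phi_i}$. By induction on the subformulas of $\alpha$, the formula $\alpha(P_1\vec{x},\ldots,P_r\vec{x})$ is true at $a$ iff $\alpha(\phi_1,\ldots,\phi_r)$ is true at $h(a)$. The former is true everywhere by soundness, and $h$ is onto. \qed
\end{proof}

\section{A Lower Bound for Three or More Actions}\label{sec:three}

In this section, $k\geq3$ and $N=\set{x_1,\ldots,x_n}$ is a set of $n$ players, with $n$ sufficiently large. We encode an inconsistent system of parity equations in the style of Tseitin \cite{Tseitin}. Its underlying graph has exponentially many edges, and no coalition is sensitive to more than one of them.

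\subsection{Coalitions from a Cubic Graph}

Let $m$ be an odd integer with $2^{n/40}\leq m\leq2^{n/40}+2$. Let $G$ be the prism, consisting of two $m$-cycles with corresponding vertices joined. It is a simple $3$-connected cubic graph with $2m$ vertices and an odd number $3m$ of edges.

A set of edges is \emph{even} if it contains zero or two edges at each vertex. Given an even set $Z_y$ for each $y\in N$, define for edges $e$ and vertices $v$
\[
T_e=\set{y\in N:e\in Z_y},\qquad S_v=\bigcup_{e\ni v}T_e .
\]
Evenness means that
\begin{equation}\label{eq:flow}
\sum_{e\ni v}T_e=\ve\quad\text{for every vertex }v.
\end{equation}

\begin{lemma}\label{lem:random}
The sets $Z_y$ can be chosen so that $T_e\cap T_{e'}\not\sub S_v$ whenever the edges $e,e'$, possibly equal, are not incident with $v$.
\end{lemma}
\begin{proof}
Choose the $Z_y$ independently and uniformly from the vector space of even sets. Fix $v,e,e'$. We have $y\in(T_e\cap T_{e'})\sm S_v$ iff $Z_y$ contains $e$ and $e'$ and omits two given edges at $v$. These are at most four affine equations. They are solvable, because $G-v$ is $2$-connected and so has a cycle through $e$ and $e'$. Hence they hold with probability at least $1/16$. There are at most $18m^3$ triples $v,e,e'$. Since $3/40<\log_2(16/15)$, we have $18m^3(15/16)^n<1$ for large $n$. \qed
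\end{proof}

Fix such a choice. Taking $e=e'$ shows that
\begin{equation}\label{eq:inc}
T_e\sub S_v\quad\text{iff}\quad v\in e .
\end{equation}
In particular, the sets $T_e$ are non-empty and the sets $S_v$ are pairwise distinct. Call $X\sub\V$ \emph{critical} for the edge $e=\set{v,v'}$ if $T_e\sub X$ and $X\cap S_v=X\cap S_{v'}$. This depends only on $X\cap N$.

\begin{lemma}\label{lem:critical}
A set $X$ is critical for at most one edge.
\end{lemma}
\begin{proof}
Let $X$ be critical for $e=\set{v,v'}$ and let $e'\neq e$. One end of $e$, say $v$, is not on $e'$. Take an edge $e''\neq e$ at $v'$. It is not incident with $v$, so Lemma~\ref{lem:random} gives $y\in(T_{e'}\cap T_{e''})\sm S_v$. Then $y\in S_{v'}\sm S_v$, so $y\notin X$. Thus $T_{e'}\not\sub X$. \qed
\end{proof}

\subsection{The Quasi-model}

Let $W$ consist of the vertices of $G$ and $k-2$ further points $o_1,\ldots,o_{k-2}$, with $S_{o_j}=\ve$. Give each $w\in W$ a \emph{pattern} $\pi_w:\V\to\set{\bullet,*_1,\ldots,*_{k-2}}$:
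\[
\pi_w(y)=\begin{cases}
\bullet&\text{if }y\in S_w,\\
*_j&\text{if }w=o_j\text{ and }y\in N,\\
*_1&\text{otherwise.}
\end{cases}
\]
The intended actions are $0,1,*_1,\ldots,*_{k-2}$, and $\bullet$ stands for one of $0$ and $1$. Define
\[
w\sim_Xw'\ \text{ iff }\ w=w',\text{ or }\pi_w\rs X=\pi_{w'}\rs X\text{ and no }T_e\text{ is included in }X\cap S_w .
\]
This is an equivalence relation, and $\sim_\ve$ is universal. Write $[w]_X$ for the class of $w$.

\begin{definition}
The quasi-model $\QQ$ has domain $W$.
\begin{itemize}
\item The relation of $\Lr{X,Y,Z}$ is $\sim_X$ if $Z=\ve$, and is empty otherwise.
\item $D_Xy$ is true at $w$ iff $[w]_X=[w]_{Xy}$ and
\begin{equation}\label{eq:det}
y\in X,\ \text{ or }\ y\notin S_w,\ \text{ or }\ y\in T_e\sub Xy\text{ for some edge }e\ni w .
\end{equation}
\item For distinct $n$-ary predicates $P_w$, the atom $\rho_w:=P_wx_1\ldots x_n$ is true exactly at $w$. All other predicate atoms are false.
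\end{itemize}
\end{definition}

Let $\theta$ be the conjunction of the following formulas, for all $w,w'\in W$ and $X\sub N$:
\[
\begin{array}{ll}
\EE_\ve\rho_w,&\\
\DD_\ve(\rho_w\to\EE_X\rho_{w'})&\quad\text{if }w\sim_Xw',\\
\DD_\ve(\rho_w\to\neg\EE_X\rho_{w'})&\quad\text{if }w\not\sim_Xw'.
\end{array}
\]
By construction, $\theta$ is true in $\QQ$.

\begin{lemma}\label{lem:unsat3}
$\neg\theta\in\mathsf{LFD}_k$.
\end{lemma}
\begin{proof}
Suppose that $\theta$ is true in a $k$-bounded model. Let $A_w$ be the non-empty set of profiles satisfying $\rho_w$. For $X\sub N$, the sets $A_w\rs X$ and $A_{w'}\rs X$ are equal if $w\sim_Xw'$ and disjoint otherwise.

Fix $y\in N$ and take $X=\set{y}$. The sets $A_{o_1},\ldots,A_{o_{k-2}}$ use at least $k-2$ actions of $y$, and none of these occurs in an $A_v$ with $y\in S_v$. So at most two actions of $y$ occur in the union of these sets $A_v$. Label them injectively by elements of $\FF$.

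Let $e=\set{v,v'}$. We have $v\not\sim_{T_e}v'$, so $A_v\rs T_e$ and $A_{v'}\rs T_e$ are disjoint non-empty subsets of $\FF^{T_e}$. By (\ref{eq:inc}), the only edge $e'$ with $T_{e'}\sub T_e$ is $e$. Hence $v\sim_{T_e-y}v'$ for all $y\in T_e$. It follows that flipping any one coordinate takes each of the two subsets into the other. They are therefore the two parity classes of $\FF^{T_e}$.

Choose $a_v\in A_v$ for every vertex $v$, and consider $\sum_v\sum_{e\ni v}a_v[T_e]$. Each vertex contributes $0$ by (\ref{eq:flow}). Each edge contributes $1$ by the preceding paragraph. As the number of edges is odd, this is a contradiction. \qed
\end{proof}

\subsection{Covering the Small Axioms}

\begin{lemma}\label{lem:cover3}
Let $e_0$ be an edge. If no coalition of $\alpha$ is critical for $e_0$, then $\alpha$ is covered in $\QQ$.
\end{lemma}
\begin{proof}
We first find bits $\ell(v,e)$, for $v\in e$, such that the two bits of an edge $e$ differ iff $e\neq e_0$, and the three bits at each vertex sum to $0$. Start with any bits meeting the first condition. Since $3m-1$ is even, an even number of vertices violate the second. Join two of them by a path and flip both bits of every edge on it. This repairs those two vertices and preserves all other sums. Repeat until none is left.

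For $w\in W$, let $F_w$ be the set of profiles $a$ such that
\[
a(y)\in\FF\text{ for }y\in S_w,\quad a(y)=\pi_w(y)\text{ for }y\notin S_w,\quad a[T_e]=\ell(w,e)\text{ for }e\ni w .
\]
At a vertex $v$, the three non-empty sets $T_e$ together with $\ve$ form a subspace by (\ref{eq:flow}), on which $\ell(v,\cdot)$ defines a linear functional. By Fact~\ref{fact:lin}, $F_w$ is non-empty, and $F_w\rs X$ is described by $\pi_w\rs X$ and the equations for those $e\ni w$ with $T_e\sub X$.

Let $A=\bigcup_wF_w$. The union is disjoint because the patterns are distinct, and we let $h$ map $F_w$ to $w$. Let every player be indifferent between all profiles. Interpret $P_w$ as $\set{a(x_1\ldots x_n):a\in F_w}$ and all other predicates as empty. This model is $k$-bounded, $A$ is finite, and $h$ preserves and reflects predicate atoms.

Suppose that $X$ is not critical for $e_0$. We claim that $F_w\rs X$ and $F_{w'}\rs X$ are equal if $w\sim_Xw'$ and disjoint otherwise. For $w\neq w'$ there are three cases.
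\begin{itemize}
\item The patterns differ on $X$. Then the two sets are disjoint.
\item The patterns agree on $X$, and $X\cap S_w=X\cap S_{w'}$ includes no $T_e$. Then no equation applies, and the two sets are equal.
\item The patterns agree on $X$, and $T_e\sub X\cap S_w=X\cap S_{w'}$. By (\ref{eq:inc}), $e=\set{w,w'}$. So $X$ is critical for $e$ and $e\neq e_0$. Then $\ell(w,e)\neq\ell(w',e)$, and the two sets are disjoint.
\end{itemize}
By the claim, $h$ maps the $=_X$-class of $a$ onto $[h(a)]_X$. This settles the operators of $\alpha$.

Finally, let $D_Xy$ occur in $\alpha$ and let $a\in F_w$. The claim applies to both $X$ and $Xy$. The restriction map from $F_w\rs Xy$ to $F_w\rs X$ is injective if (\ref{eq:det}) holds and two-to-one otherwise. If $D_Xy$ is true at $a$, then $[w]_X=[w]_{Xy}$ and $a\rs X$ has only one extension, so $D_Xy$ is true at $w$. Conversely, let $D_Xy$ be true at $w$ and let $b=_Xa$. Then $h(b)\in[w]_X=[w]_{Xy}$, so $b\rs Xy\in F_w\rs Xy$. Injectivity gives $b(y)=a(y)$. \qed
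\end{proof}

\begin{theorem}\label{thm:three}
Let $k\geq3$. For every sufficiently large $n$, there is a formula of $\mathsf{LFD}_k$ with $n$ players and no dependence atoms, every derivation of which from $k$-sound axioms uses an axiom with at least $2^{n/40}$ coalitions and breadth $\Omega(n)$. This holds for derivations in $\LL$ and in $\LL^\preceq$.
\end{theorem}
\begin{proof}
The formula is $\neg\theta$, which is valid by Lemma~\ref{lem:unsat3}. By Lemmas~\ref{lem:cover} and~\ref{lem:cover3}, each derivation uses an axiom having a critical coalition for every edge. By Lemma~\ref{lem:critical}, this axiom has at least $3m\geq2^{n/40}$ traces on $N$. By the Sauer--Shelah lemma \cite{Sauer}, an axiom of breadth $d$ has at most $\sum_{i\leq d}\binom{n}{i}$ traces on $N$. Hence $d=\Omega(n)$. \qed
\end{proof}

A valid formula with $n$ players is itself a sound axiom with at most $2^n$ coalitions and breadth at most $n$. So only the constants can be improved. Also, the covering models have finitely many profiles and total preferences. The theorem therefore still holds if the axioms are required to be sound only for such $k$-bounded models.

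\section{A Lower Bound for Two Actions with Preference}\label{sec:two}

The previous construction used a third action to take a player out of an equation. In this section $k=2$, and we use transitivity of preference instead. If each player changes her action an even number of times along a chain of improvements, then she ends where she began. We show that the instances of this principle cannot all be derived from axioms of bounded breadth.

\subsection{Chains of Improvements}

Fix $r\geq1$ and put $m=2^r+1$. Let $K$ be a set of $r$ players, with subsets $K_1,\ldots,K_{m-1}$. For $1\leq t<m$, let $T_t$ consist of $K_t$ and eight new players, called \emph{private} to $t$. Put
\[
N=T_1\cup\cdots\cup T_{m-1},\qquad T_m=T_1+\cdots+T_{m-1}.
\]
Split $N$ into two parts $N_0,N_1$, each containing four of the private players of every $t<m$.

For $0\leq i<j\leq m$ we define a family $\GG_{ij}$ of subsets of $N$. It lists the minimal sets of players who can improve from level $i$ to level $j$ by changing their actions. Let $\GG_{j-1,j}=\set{T_j}$, and for $j\geq i+2$ let
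\[
\GG_{ij}=\begin{cases}
\set{\ve}&\text{if }0<i\text{ and }j<m,\\
\set{\set{y}:y\in N_0}&\text{if }0=i\text{ and }j<m,\\
\set{\set{y}:y\in N_1}&\text{if }0<i\text{ and }j=m,\\
\set{\set{y}:y\in N}&\text{if }0=i\text{ and }j=m.
\end{cases}
\]
The purpose of these small sets is to hide the partial sums of the $T_t$. Write $iR_Xj$ if $i<j$ and some member of $\GG_{ij}$ is disjoint from $X$.

\begin{definition}
The quasi-model $\QQ'$ has domain $\set{0,\ldots,m}$. The relation of $\Lr{X,Y,Z}$ is $R_X$ if $Z\neq\ve$, the reflexive closure of $R_X$ if $Z=\ve\neq Y$, and universal if $Y=Z=\ve$. The atom $D_Xy$ is true everywhere if $y\in X$ or $y\notin N$, and nowhere otherwise. All predicate atoms are false.
\end{definition}

Fix $z\in N$ and write $\Diamond_X\phi$ for $\neg\Lr{X,\ve,\set{z}}\neg\phi$. Since $R_\ve$ is the usual strict order, the formula $\eta_i:=\Diamond_\ve^{m-i}\top\wedge\neg\Diamond_\ve^{m-i+1}\top$ is true in $\QQ'$ exactly at $i$. So the following formula is true at $0$:
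\[
\theta':=\eta_0\wedge\neg\Diamond_N\eta_m\wedge\bigwedge_{t=1}^m\DD_\ve\Big(\eta_{t-1}\to\Diamond_{N\sm T_t}\eta_t\wedge\bigwedge_{y\in T_t}\neg\Diamond_{\set{y}}\eta_t\Big).
\]

\begin{lemma}\label{lem:unsat2}
$\neg\theta'\in\mathsf{LPFD}_2$.
\end{lemma}
\begin{proof}
Suppose that $\theta'$ is true at $a_0$ in a $2$-bounded model. We obtain $a_0\prec_z\cdots\prec_za_m$ such that $a_t$ satisfies $\eta_t$ and, within $N$, differs from $a_{t-1}$ exactly on $T_t$. Every player belongs to an even number of the sets $T_t$ and has at most two actions. So $a_0=_Na_m$. By transitivity $a_0\prec_za_m$, which contradicts $\neg\Diamond_N\eta_m$. \qed
\end{proof}

\subsection{Changing One Step}

Fix $s$ with $1\leq s<m$. Let $\GG^s_{ij}=\GG_{ij}$, except that
\[
\GG^s_{s-1,s}=\set{T_s\cup\set{y}:y\in N\sm T_s}.
\]
Let $\mathcal{S}_{ij}$ be the set of all sums $B_1+\cdots+B_l$, where $l\geq1$, $i=i_0<\cdots<i_l=j$, and $B_q\in\GG^s_{i_{q-1}i_q}$ for each $q$.

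\begin{lemma}\label{lem:mask}
Every member of $\mathcal{S}_{ij}$ includes a member of $\GG^s_{ij}$.
\end{lemma}
\begin{proof}
Consider such a sum $B$. We may assume $l\geq2$, so $j\geq i+2$. Call the pairs $(i_{q-1},i_q)$ links, and let $J$ be the set of all $t$ for which $(t-1,t)$ is a link. Then $B$ is $\sum_{t\in J}T_t$ plus at most three singletons. They come from a longer link leaving $0$, a longer link entering $m$, and the link $(s-1,s)$.
\begin{itemize}
\item $J=\ve$. Then $B$ has one member in $N_0$ if $i=0$, one member in $N_1$ if $j=m$, and no others. So it includes a member of $\GG^s_{ij}$.
\item $J=\set{1,\ldots,m}$. Then $(i,j)=(0,m)$ and the $T_t$ cancel. So $B$ is the singleton coming from $(s-1,s)$, which is in $\GG^s_{0m}$.
\item Otherwise, one of $J$ and $\set{1,\ldots,m}\sm J$ is a non-empty subset of $\set{1,\ldots,m-1}$, and both index sets give the same sum of the $T_t$. So $\sum_{t\in J}T_t$ contains all private players of some $t<m$. Hence $B$ meets both $N_0$ and $N_1$, and includes a member of $\GG^s_{ij}$. \qed
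\end{itemize}
\end{proof}

\begin{lemma}\label{lem:cover2}
If $N\sm T_s$ is not a trace of $\alpha$ on $N$, then $\alpha$ is covered in $\QQ'$.
\end{lemma}
\begin{proof}
Take one profile for each pair $(i,a)\in\set{0,\ldots,m}\times\FF^N$. It equals $a$ on $N$ and codes $i$ in binary on finitely many players that are outside $N$ and do not occur in $\alpha$. All other players play $0$. All predicates are empty. Define
\[
(i,a)\prec(j,b)\quad\text{iff}\quad i<j\text{ and }\set{y\in N:a(y)\neq b(y)}\in\mathcal{S}_{ij}.
\]
This relation is irreflexive, and it is transitive by the definition of $\mathcal{S}_{ij}$. Let the preference of every player be its reflexive closure. The model is $2$-bounded. Put $h(i,a)=i$.

The atoms of $\alpha$ have the same truth values as in $\QQ'$. Let $X\in\Co(\alpha)$. Every $=_X$-class meets every level. Moreover, for $i<j$, the profile $(i,a)$ has a $\prec$-successor at level $j$ in its $=_X$-class iff some member of $\mathcal{S}_{ij}$ is disjoint from $X$. By Lemma~\ref{lem:mask} and $\GG^s_{ij}\sub\mathcal{S}_{ij}$, this holds iff some member of $\GG^s_{ij}$ is disjoint from $X$. This condition differs from $iR_Xj$ only when $(i,j)=(s-1,s)$ and $X\cap N=N\sm T_s$, which is excluded. So $h$ maps successors onto successors for all three kinds of operators. \qed
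\end{proof}

\begin{theorem}\label{thm:two}
For every $r\geq1$, there is a formula of $\mathsf{LPFD}_2$ with $r+2^{r+3}$ players, involving only one player's strict preference, every derivation of which from $2$-sound axioms uses an axiom of breadth at least $r$.
\end{theorem}
\begin{proof}
The formula is $\neg\theta'$, which is valid by Lemma~\ref{lem:unsat2}. By Lemmas~\ref{lem:cover} and~\ref{lem:cover2}, each derivation uses an axiom having all the sets $N\sm T_s$ with $s<m$ as traces on $N$. Their intersections with $K$ are the sets $K\sm K_s$, that is, all subsets of $K$. \qed
\end{proof}

\section{Calculus of LFD with Two Actions}\label{sec:calculus}

In this section, we show that the two lower bounds cannot be extended to $\mathsf{LFD}_2$. All formulas are in $\LL$.

\subsection{Hilbert-style Calculus $\mathsf{C}_2$}

Write $\phi\veebar\psi$ for exclusive disjunction, and define
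\begin{align*}
\CC_X\phi&:=\DD_X\phi\vee\DD_X\neg\phi,\\
D_X(y\oplus\phi)&:=(D_Xy\wedge\CC_X\phi)\vee(\neg\CC_X\phi\wedge\DD_X\CC_{Xy}\phi),\\
L_X(x,y,\phi)&:=\DD_XD_{Xx}(y\oplus\phi)\wedge\neg D_X(y\oplus\phi).
\end{align*}
In a $2$-bounded model, regard truth values and each player's actions as elements of $\FF$. A non-constant function of one bit is that bit plus a constant. It follows that $D_X(y\oplus\phi)$ is true iff $y+\phi$ is constant on the current $=_X$-class. For the same reason, $L_X(x,y,\phi)$ implies that $x+y+\phi$ is constant on that class.

The calculus $\mathsf{C}_2$ contains the axioms of LFD, in the following form (cf.\ \cite{BvB,CSW}):
\begin{enumerate}[(Dep)]
\item[(S5)] classical tautologies and the S5 axioms for each $\DD_X$;
\item[(Mon)] $\DD_X\phi\to\DD_{X'}\phi$ for $X\sub X'$;
\item[(Inv)] $P\vec{x}\to\DD_XP\vec{x}$ if $X$ contains the players of $\vec{x}$, and $D_Xy\to\DD_XD_Xy$;
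\item[(Dep)] $D_XX$, \ $D_XS\wedge D_ST\to D_XT$, \ and \ $D_XS\wedge\DD_S\phi\to\DD_X\phi$.
\end{enumerate}
Here $D_XS$ abbreviates $\bigwedge_{y\in S}D_Xy$. We add five schemes:
\begin{enumerate}[(Dep)]
\item[(B1)] $D_X(y\oplus\phi)\to D_{Xx}(y\oplus\phi)$;
\item[(B2)] $D_X(y\oplus\phi)\wedge\phi\wedge\DD_{Xy}\psi\to\DD_X(\phi\to\psi)$;
\item[(B3)] $D_{Xx}y\wedge\neg D_Xy\to\EE_XD_{Xy}x$;
\item[(B4)] $L_X(x,y,\phi)\wedge L_X(y,z,\psi)\to D_{Xx}(z\oplus(\phi\veebar\psi))$;
\item[(B5)] $\neg\DD_X\bigwedge_{(x,y,z)}(D_{Xxy}z\wedge\neg D_{Xx}y)$, where $(x,y,z)$ ranges over the triples of distinct members of a set $Q$ of four players.
\end{enumerate}
In each new axiom, all coalitions lie between $X$ and $X$ with four players added. Together with Example~\ref{ex:breadth}, this shows that $\mathsf{C}_2$ has breadth at most $4$.

\begin{proposition}[Soundness]\label{prop:sound}
Every theorem of $\mathsf{C}_2$ is in $\mathsf{LFD}_2$.
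\end{proposition}
\begin{proof}
The axioms of LFD hold in all models. (B1) and (B2) follow from the meaning of $D_X(y\oplus\phi)$. For (B4), if $x+y+\phi$ and $y+z+\psi$ are constant on a class, then so is $x+z+\phi+\psi$.

For (B3), let the antecedent be true at $a$ and choose $b=_Xa$ with $b(y)\neq a(y)$. Every $c=_{Xy}b$ has $c(x)\neq a(x)$. Only one other action of $x$ is available, so $D_{Xy}x$ is true at $b$.

For (B5), suppose that the conjunction is true throughout the $=_X$-class of $a$. In this class, profiles that agree on two members of $Q$ agree on $Q$. So there are at most four restrictions to $Q$. But for each $x\in Q$, some profile of the class agrees with $a$ on $x$ and on no other member of $Q$. With $a$, this gives five restrictions. \qed
\end{proof}

\subsection{The Matroid of the Canonical Model}

Let $\phi_0$ be consistent, $N$ its finite set of players, and $\LL_N$ the set of formulas with players in $N$. For maximal consistent subsets $w,u$ of $\LL_N$ and $X\sub N$, put $w\sim_Xu$ iff $\set{\psi:\DD_X\psi\in w}\sub u$. By (S5) and (Mon), these are equivalence relations that become finer as $X$ grows. Their classes $[w]_X$ are called $X$-classes. Let $W$ be the $\ve$-class of some set containing $\phi_0$. The usual truth lemma holds on $W$, with all atoms treated as proposition letters.

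By (Inv), $D_Xy$ is constant on $X$-classes, and so is $P\vec{x}$ when $X$ contains the players of $\vec{x}$. By (Dep), $w\models D_Xy$ implies $[w]_X=[w]_{Xy}$. Every formula of $\LL_N$ is constant on $N$-classes, so $\sim_N$ is the identity.

\begin{definition}
$X$ exposes $y$ at $w$ if $w\models D_Xy$ or $[w]_{Xy}\neq[w]_X$. The set of all $y\in N$ that $X$ exposes at $w$ is denoted by $\cl_w(X)$.
\end{definition}

Note that $\cl_w(X)$ depends on $w$ only through $[w]_X$. Intuitively, a player who is not exposed has two possible actions, but no formula can tell them apart.

\begin{lemma}\label{lem:expose}
\begin{enumerate}[(1)]
\item $w\models D_X(y\oplus\phi)$ iff $y\in\cl_w(X)$ and, for all $u,u'\in[w]_X$, we have $u\sim_{Xy}u'$ exactly when $u$ and $u'$ agree on $\phi$.
\item If $y\in\cl_w(X)$, then $w\models D_X(y\oplus\phi)$ for some $\phi\in\LL_N$.
\item $W$ is finite, and each of its subsets is defined by a formula.
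\end{enumerate}
\end{lemma}
\begin{proof}
(1) Suppose $w\models D_X(y\oplus\phi)$. Either disjunct implies that $y$ is exposed and that $\phi$ is constant on each $Xy$-class in $[w]_X$. Both $D_X(y\oplus\phi)$ and $D_X(y\oplus\neg\phi)$ hold throughout $[w]_X$. So by (B2), points of $[w]_X$ that agree on $\phi$ are $\sim_{Xy}$-related. Conversely, the stated condition gives the first disjunct if $[w]_{Xy}=[w]_X$, and the second otherwise.

(2) If $w\models D_Xy$, take $\phi=\top$. Otherwise some $u\in[w]_X$ is outside $[w]_{Xy}$. Then some formula $\phi=\DD_{Xy}\psi$ is true at $w$ and false at $u$, and the second disjunct holds for it.

(3) By (1) and (2), each $X$-class contains at most two $Xy$-classes. Hence $|W|\leq2^{|N|}$. Distinct points are separated by formulas. \qed
\end{proof}

From now on we use functions $W\to\FF$ in place of formulas defining them, and write $f\equiv g$ if $f+g$ is constant. For the basic facts on matroids used below, see \cite{Oxley}.

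\begin{lemma}\label{lem:matroid}
All the maps $\cl_w$ are the closure operator $\cl$ of one matroid $M$ on $N$. If $I$ is independent in $M$, then $\sim_I$ is universal on $W$.
\end{lemma}
\begin{proof}
We have $X\sub\cl_w(X)$ by (Dep), and $\cl_w$ is monotone by Lemma~\ref{lem:expose} and (B1). We claim that
\begin{equation}\label{eq:exchange}
y\in\cl_w(Xx)\sm\cl_w(X)\quad\text{implies}\quad x\in\cl_w(Xy)\sm\cl_w(X).
\end{equation}
The hypothesis gives $w\models\neg D_Xy$ and $[w]_{Xy}=[w]_X$. There are two cases.
\begin{itemize}
\item $w\models D_{Xx}y$. By (B3), $D_{Xy}x$ holds somewhere in $[w]_X=[w]_{Xy}$, and hence at $w$. So $x\in\cl_w(Xy)$. Also $[w]_X=[w]_{Xxy}$, so $[w]_{Xx}=[w]_X$. Finally, $w\models D_Xx$ would give $w\models D_Xy$ by (Dep). Thus $x\notin\cl_w(X)$.
\item $[w]_{Xxy}\subsetneq[w]_{Xx}$. Since $[w]_{Xx}\sub[w]_X=[w]_{Xy}$, we get $x\in\cl_w(Xy)$. Suppose $x\in\cl_w(X)$ and choose $\phi$ with $w\models D_X(x\oplus\phi)$. By (B1), $w\models D_{Xy}(x\oplus\phi)$. By Lemma~\ref{lem:expose}(1), both $[w]_{Xx}$ and $[w]_{Xxy}$ consist of the points of $[w]_X$ that agree with $w$ on $\phi$. This is a contradiction.
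\end{itemize}
Statement (\ref{eq:exchange}) contains the exchange law. It also shows that $x\in\cl_w(X)$ implies $\cl_w(Xx)=\cl_w(X)$, which gives idempotence. So $\cl_w$ is the closure operator of a matroid.

Let $I=\set{y_1,\ldots,y_r}$ be independent for $\cl_w$, and put $I_j=\set{y_1,\ldots,y_j}$. Since $y_{j+1}\notin\cl_w(I_j)$, induction gives $[w]_{I_j}=W$ for all $j$. So $\cl_u(I_j)=\cl_w(I_j)$ for every $u\in W$, and $I$ is independent for $\cl_u$. Hence all these matroids coincide. \qed
\end{proof}

Let $I$ be independent and $y\in\cl(I)\sm I$. Then $\sim_{Iy}$ has at most two classes. Let $\chi_{Iy}:W\to\FF$ be the indicator of one of them. Up to $\equiv$, it depends only on the set $Iy$. By Lemma~\ref{lem:expose}, $D_I(y\oplus f)$ holds iff $f\equiv\chi_{Iy}$. In particular, $\chi_C$ is defined for each circuit $C$, and (B1) gives
\begin{equation}\label{eq:circuit}
D_X(y\oplus\chi_C)\text{ holds throughout }W\text{ whenever }y\in C\sub Xy .
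\end{equation}
Consequently $\chi_{Iy}\equiv\chi_C$ for the unique circuit $C\sub Iy$.

\begin{lemma}\label{lem:theta}
Let $x,y,z\notin I$ be distinct, and let $Ix$, $Iy$, $Iz$ be independent sets with the same closure. Then $\chi_{Ixy}+\chi_{Iyz}\equiv\chi_{Ixz}$.
\end{lemma}
\begin{proof}
$D_{Ix}(y\oplus\chi_{Ixy})$ holds everywhere and $y\notin\cl(I)$, so $L_I(x,y,\chi_{Ixy})$ holds. Likewise $L_I(y,z,\chi_{Iyz})$ holds. By (B4), so does $D_{Ix}(z\oplus(\chi_{Ixy}+\chi_{Iyz}))$. \qed
\end{proof}

Tutte's theorem \cite{Tutte} states that a finite matroid is representable over $\FF$ iff it has no minor isomorphic to $U_{2,4}$, the matroid on four elements whose bases are all the pairs.

\begin{lemma}
$M$ is representable over $\FF$.
\end{lemma}
\begin{proof}
Otherwise, by Tutte's theorem, there are an independent set $I$ and a set $Q$ of four players outside $I$ such that the six sets $Ixy$, for distinct $x,y\in Q$, are independent and have the same closure. For $x\in Q$ put $f_x=\chi_{I\cup(Q-x)}$, and let $f=\sum_{x\in Q}f_x$. Lemma~\ref{lem:theta}, with $Ix$ in place of $I$, gives $\sum_{y\neq x}f_y\equiv0$. So $f_x\equiv f$ for all $x$, and then $f=3f\equiv0$. Thus every $f_x$ is constant.

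For distinct $x,y,z\in Q$, it follows that $Ixy$ exposes $z$ while $\sim_{Ixyz}$ is universal. So $D_{Ixy}z$ holds everywhere. Since $y\notin\cl(Ix)$, so does $\neg D_{Ix}y$. This contradicts (B5). \qed
\end{proof}

Let $U\sub\mathcal{P}(N)$ be the span of the circuits. As $M$ is binary, every member of $U$ is a disjoint union of circuits, and the fundamental circuits of any basis of $M$ form a basis of the vector space $U$ \cite[Chapter 9]{Oxley}.

\begin{lemma}\label{lem:linear}
There is a linear map $\lambda:U\to\FF^W$ such that $\lambda(C)\equiv\chi_C$ for every circuit $C$.
\end{lemma}
\begin{proof}
Define $\lambda(C)=\chi_C$ on the fundamental circuits of one basis of $M$ and extend linearly. Call a basis \emph{good} if $\lambda(C)\equiv\chi_C$ for all its fundamental circuits. Every circuit is fundamental for some basis, and any two bases are connected by single exchanges. So it suffices to show that an exchange preserves goodness.

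Let $Ix$ be a good basis, with fundamental circuits $C_z$ for $z\notin Ix$, and let $Iy$ be another basis, where $x,y\notin I$. The fundamental circuit of $x$ for $Iy$ is $C_y$. For $z\notin Ixy$, the fundamental circuit $C_z'$ for $Iy$ is $C_z$ if $x\notin C_z$, and $C_y+C_z$ if $x\in C_z$. In the latter case $Iz$ is a basis too, and Lemma~\ref{lem:theta} gives
\[
\chi_{C'_z}\equiv\chi_{Iyz}\equiv\chi_{Ixy}+\chi_{Ixz}\equiv\lambda(C_y)+\lambda(C_z)=\lambda(C'_z).
\]
So $Iy$ is good. \qed
\end{proof}

\subsection{Strong Completeness of $\mathsf{C}_2$}

We now replace each point $w\in W$ by the affine space
\[
F_w=\set{a\in\FF^N:a[S]=\lambda(S)(w)\text{ for all }S\in U},
\]
which is non-empty by Fact~\ref{fact:lin}.

\begin{lemma}\label{lem:fibres}
For $X\sub N$, the sets $F_w\rs X$ and $F_u\rs X$ are equal if $w\sim_Xu$ and disjoint otherwise.
\end{lemma}
\begin{proof}
Put $U_X=U\cap\mathcal{P}(X)$. By Fact~\ref{fact:lin}, it suffices to show that $w\sim_Xu$ iff $\lambda(S)(w)=\lambda(S)(u)$ for all $S\in U_X$. This is clear for $X=\ve$. Suppose it holds for $X$, and let $y\in N\sm X$. If $y\notin\cl(X)$, then $\sim_{Xy}$ equals $\sim_X$ and $U_{Xy}=U_X$. Otherwise there is a circuit $C$ with $y\in C\sub Xy$, and $U_{Xy}$ is spanned by $U_X$ and $C$. By (\ref{eq:circuit}) and Lemma~\ref{lem:expose}(1), $w\sim_{Xy}u$ iff $w\sim_Xu$ and $\chi_C(w)=\chi_C(u)$. Lemma~\ref{lem:linear} completes the step. \qed
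\end{proof}

In particular, the sets $F_w$ are pairwise disjoint. Let $A$ be their union, with all players outside $N$ playing $0$, and let $h$ map $F_w$ to $w$. For strings $\vec{x}$ over $N$, put $a(\vec{x})$ into the interpretation of $P$ iff $P\vec{x}\in h(a)$. This is well defined by Lemma~\ref{lem:fibres} and (Inv). With arbitrary preferences, we obtain a $2$-bounded model $\MM$.

\begin{lemma}[Truth Lemma]\label{lem:truth}
For all $\phi\in\LL_N$ and $a\in A$, $\MM,a\models\phi$ iff $\phi\in h(a)$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. Put $w=h(a)$. By Lemma~\ref{lem:fibres}, $h$ maps the $=_X$-class of $a$ onto $[w]_X$, which settles the case of $\DD_X$. Predicate atoms, Boolean connectives and atoms $D_Xy$ with $y\in X$ are immediate.

Consider $D_Xy$ with $y\notin X$. If $y\notin\cl(X)$, the atom is false at $w$. It is false at $a$ too, because $U_{Xy}=U_X$, so that $a\rs X$ has two extensions in $F_w\rs Xy$. Otherwise take a circuit $C$ with $y\in C\sub Xy$. The equation for $C$ shows that $b(y)+\chi_C(h(b))$ is constant as $b$ ranges over the $=_X$-class of $a$. So $D_Xy$ is true at $a$ iff $\chi_C$ is constant on $[w]_X$. By (\ref{eq:circuit}) and Lemma~\ref{lem:expose}(1), this holds iff $[w]_{Xy}=[w]_X$. As $y$ is exposed, this is equivalent to $D_Xy\in w$. \qed
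\end{proof}

\begin{theorem}\label{thm:complete}
In the language $\LL$, the calculus $\mathsf{C}_2$ is sound and strongly complete for $2$-bounded models.
\end{theorem}
\begin{proof}
Soundness is Proposition~\ref{prop:sound}. By Lemma~\ref{lem:truth}, every consistent formula has a $2$-bounded model. To pass to consistent sets, consider first-order structures with an equivalence relation $E_x$ of at most two classes for each player, and a unary predicate for each atom $P\vec{x}$, invariant under the intersection of the $E_x$ for $x$ in $\vec{x}$. They form an elementary class on which $\LL$ has the obvious first-order translation, and each $2$-bounded model yields one. By compactness, every consistent set is satisfied in such a structure. Replace each element by the profile assigning to $x$ its $E_x$-class. This gives a $2$-bounded model and preserves the truth of $\LL$-formulas. \qed
\end{proof}

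Theorems~\ref{thm:three}, \ref{thm:two} and~\ref{thm:complete} together give the classification.

\begin{corollary}
Let $k\geq2$, and consider calculi whose rules are modus ponens and necessitation. $\mathsf{LFD}_k$ is axiomatized by a calculus of bounded breadth iff $k=2$. $\mathsf{LPFD}_k$ is not axiomatized by any calculus of bounded breadth.
\end{corollary}

\section{Related Works and Conclusion}\label{sec:related}

\subsection{Related Works}

Baltag and van Benthem \cite{BvB} already noticed that two values validate extra laws of dependence, and raised the question of which laws hold for a fixed number of objects. Later work on LFD treats the finite model property \cite{Koudijs}, undecidable extensions \cite{GP}, and translations to and from the guarded fragment \cite{vBtCK}. These results concern models with no fixed bound on the number of values. We know of no earlier complete calculus for $\mathsf{LFD}_2$, and of no earlier lower bound on axiomatizations of $\mathsf{LFD}_k$ or $\mathsf{LPFD}_k$.

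\medskip
\noindent\textbf{Comparison with \cite{vBGR,GLS,GK} on formulas as binary variables.}
In LCP \cite{vBGR} and in the ceteris paribus logic of Grossi, Lorini and Schwarzentruber \cite{GLS}, the quantities held fixed are truth values. Their axioms can therefore make case distinctions on these values. Our scheme (B2) makes the same case distinction, but only where some formula distinguishes the two actions of a player. Theorem~\ref{thm:complete} shows that without preferences, finitely many schemes handle the other situations. Theorem~\ref{thm:two} shows that with preferences they do not. Goranko and Kuusisto \cite{GK} prove that their logic of propositional determinacy has no finite axiomatization. Their argument rests on each scheme mentioning dependence operators of bounded arity only, a restriction that we do not impose.

\medskip
\noindent\textbf{Comparison with \cite{Monk,Tseitin,CFI,BD,BC} on the methods.}
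Proving non-axiomatizability by means of non-representable structures whose small parts are representable goes back to algebraic logic, notably to Monk \cite{Monk}. The parity obstruction of Section~\ref{sec:three}, and the freedom to move it to any edge, come from Tseitin \cite{Tseitin} and from Cai, F\"urer and Immerman \cite{CFI}. What we add is an encoding of an exponentially large graph by $n$ three-valued variables. Section~\ref{sec:calculus} is related to ideal secret sharing, where Brickell and Davenport \cite{BD} extract matroids from dependence among shares, and Beimel and Chor \cite{BC} obtain binary matroids from binary shares. Here dependence may vary from point to point, and the matroid has to be extracted from axioms by means of exposure.

\subsection{Conclusion and Future Work}

A calculus in the style of \cite{CSW} does not extend to LPFD with any fixed bound $k\geq2$ on the number of actions. Without preferences it extends to two actions and to no larger bound. In the models built for that case, every player's action is the sum of a truth value and the actions of some freely acting players, namely members of a basis of $M$. This describes how binary variables differ from formulas in LFD.

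Three matters are left open. For $\mathsf{LPFD}_2$, our bound on breadth is only logarithmic in the number of players, and we do not know whether it is optimal. Its proof uses preferences that are not total, so it does not cover two actions with total preferences. Finally, our lower bounds do not apply to additional rules with freshness conditions, such as the rules for nominals in the hybrid extension of LPFD.

\end{document}
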